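\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\st}{\operatorname{st}}
\newcommand{\aff}{\operatorname{aff}}

\title{Learning 2-complexes by Fitting Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that the abstract structure of a linearly embedded 2-complex can be learnt from a noisy sample, under the assumptions of Bokor Bleile and with the same constants. We fit whole simplices to the sample and read off the incidences from the corners they share. The proof uses neither homology nor an enumeration of the ways in which cells can meet.
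\end{abstract}

\section{Introduction}

Data often lie near a space made of pieces of several dimensions. The simplest such spaces are linearly embedded simplicial complexes, and a basic question is whether a finite, noisy sample determines the cells and how they are attached.

Chazal, Cohen-Steiner and Lieutier \cite{CCL} recover homotopy types from samples of compact sets, but a homotopy type does not determine the cells. Bendich et al.\ infer local homology \cite{BCEHM} and group samples by stratum \cite{BMW}. Aanjaneya et al.\ \cite{A} reconstruct metric graphs, in which vertices of degree 2 are invisible. Bokor, Turner and Williams \cite{BTW} recover linearly embedded graphs, including those vertices.

The closest work is that of Bokor Bleile \cite{B}, whose main theorem (Theorem 5.25 there) recovers the incidence graph of a 2-complex. That proof classifies samples by the persistent homology and geometry of spherical shells, clusters and cleans the classes, and assigns eleven kinds of label. Sixteen lemmas and a final six-case argument then treat the ways in which a cell can meet its neighbours. We know of no other proof.

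\subsection{Contribution}

We prove the recovery theorem under the hypotheses of \cite{B}, for every $R\ge14\varepsilon$ and in every ambient dimension. Roughly, a \emph{candidate} is a large simplex which lies near the sample and has empty space around its middle. There are three steps.
\begin{enumerate}
\item Every maximal cell is a candidate.
\item The middle of every candidate lies along a single maximal cell.
\item If each of two simplices lies along the middle of the other, then their corners correspond.
\end{enumerate}
A vertex is then recorded by the set of maximal cells having it as a corner. This one rule handles all the ways in which cells can meet.

The theorem in \cite{B} is phrased in terms of that paper's algorithm. We keep the input, hypotheses and output, but replace the algorithm, and we make no claim about the original one. Ours is polynomial in the sample size for fixed ambient dimension. It uses real quantifier elimination and is not intended for practical use.

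Two ideas come from \cite{B}: finding the maximal cells first, and describing the other cells by the maximal cells near them. No result of that paper is used. Slabs around approximate tangent planes are a familiar tool in manifold reconstruction; see for example \cite{AL}.

Section~\ref{sec:def} states the assumptions, and Section~\ref{sec:geom} states four lemmas, which are proved in Appendix~\ref{app}. Section~\ref{sec:local} carries out the three steps. Section~\ref{sec:alg} contains the algorithm and the main result, Theorem~\ref{thm:main}.

\section{Definitions and Notations}\label{sec:def}

Throughout, $X$ is a finite simplicial complex of dimension at most 2, linearly embedded in $\mathbb R^n$ with image $|X|$. A cell is \emph{maximal} if it lies in no other cell, and $\st(v)$ is the set of maximal cells containing the vertex $v$. The \emph{incidence graph} has a node for each cell, weighted by its dimension, and joins two nodes when one cell is a proper face of the other. It is determined by the vertex sets of the maximal cells.

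We write $Y^r=\{x: d(x,Y)\le r\}$. An \emph{$\varepsilon$-sample} of $|X|$ is a finite set $P$ with $P\subset|X|^\varepsilon$ and $|X|\subset P^\varepsilon$. We rescale so that $\varepsilon=1$, fix $R\ge14$, and put
\[
a=\frac{R-2}{3}\ge4,\qquad L=6(R+1)=18(a+1)\ge90,\qquad \Psi_1=2\arcsin\frac2a,
\]
\[
\Psi_2=\pi-\arctan\frac{R+3}{6}+\arcsin\frac{R^2-4R-9}{(R+1)\sqrt{R^2+6R+34}}.
\]
These are the angles $\Psi_1,\Psi_2$ of \cite{B}. Let $\alpha=\max(\Psi_1,30^\circ)$, so that $\alpha\le60^\circ$.

\begin{assumption}\label{as}
The embedding satisfies the following.
\begin{enumerate}
\item[(A1)] Disjoint cells are at distance greater than $L$.
\item[(A2)] Every angle of a triangle is at least $\alpha$.
\item[(A3)] Two triangles with a common edge have dihedral angle at least $\Psi_1$. If an edge meets a cell in just a vertex $v$, it makes an angle at least $\Psi_1$ with every segment from $v$ in that cell.
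\item[(A4)] If an edge lies in exactly two triangles, their dihedral angle is at most $\Psi_2$. If a vertex lies in exactly two edges and no triangle, their angle is at most $\Psi_2$.
\end{enumerate}
\end{assumption}

\begin{remark}
All of this is contained in Assumption 1 of \cite{B}. There, (A1) is conditions 1--4, 6 and 7; (A2) follows from 5 and 8; (A3) follows from 8, 10 and 12; and (A4) is 9 and 11. We do not need condition 13 or the inradius bound in condition 12.
\end{remark}

A simplex $T\subset\mathbb R^n$ of dimension at most 2 is \emph{thick} if it is a point, a segment longer than $L$, or a triangle with altitudes greater than $L$ and angles at least $\alpha$. Every cell is thick, since the shortest altitude of a triangle has its foot on the opposite side. A thick triangle has inradius greater than $L/3$, and the ratio of any two of its sides is at most 2.

We call the vertices of $T$ its \emph{corners}, and write $\pi_T$ for orthogonal projection onto $\aff T$. The barycentric coordinates of $T$ are extended to $\mathbb R^n$ by composing with $\pi_T$. If $T$ is thick, they are $1/L$-Lipschitz.

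\section{Geometric Lemmas}\label{sec:geom}

For $x\in|X|$, let $x_v$ be the barycentric coordinate of $x$ in $X$ at the vertex $v$. We will use that
\begin{equation}\label{eq:sector}
x+x_v(\tau-v)\subset\tau\qquad\text{for every cell $\tau$ containing $x$ and $v$.}
\end{equation}
The first lemma turns (A1) into a statement about cells which do meet.

\begin{lemma}\label{lem:sep}
If $\tau$ is a cell and $x\in|X|\setminus\tau$, then $d(x,\tau)>L\sum_{v\notin\tau}x_v$.
\end{lemma}

We will test flatness at the scale $\rho=2a+1$. The slopes which noise can hide at this scale are controlled by
\[
m=\frac{4}{\rho\sin\alpha\,\sqrt{1-64/L^2}},\qquad \gamma=m+\frac{8.04}{L}.
\]

\begin{lemma}\label{lem:num}
We have $m<\min(0.52,\sin\Psi_1)$, $\;1.1m\le\gamma<1$, and $\Psi_2<\pi-\arcsin\gamma$.
\end{lemma}

Next, the directions in which cells leave a common face cannot all be close to one line.

\begin{lemma}\label{lem:book}
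Let $n_0,n_1,\dots$ be at least two unit vectors with pairwise angles at least $\Psi_1$. If there are only two, suppose that their angle is at most $\Psi_2$. Let $w_i$ be the component of $n_i$ orthogonal to a unit vector $n_*$. Then the following cannot all hold:
\[
\|w_i\|\le m\ \text{ and }\ \|w_i-w_j\|\le m\ \text{ for all }i,j,\qquad \|w_0\|+\|w_1\|\le\gamma.
\]
\end{lemma}

The last lemma matches the corners of two triangles which nearly coincide.

\begin{lemma}\label{lem:match}
Let $T$ be a triangle and let $\lambda_0,\lambda_1,\lambda_2$ be affine functions with sum 1. Suppose that
\begin{enumerate}
\item each $\lambda_j$ lies in $[-0.002,1.002]$ at the points of $T$ whose barycentric coordinates are all at least $\frac18$;
\item $(\lambda_0,\lambda_1,\lambda_2)$ takes on $T$ the value $(\frac34,\frac18,\frac18)$ and its permutations.
\end{enumerate}
Then the corners can be numbered $q_0,q_1,q_2$ so that $q_i$ minimises $\lambda_j+\kappa\lambda_l$ on $T$ whenever $\{i,j,l\}=\{0,1,2\}$ and $1\le\kappa\le2$.
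\end{lemma}

\section{Local Structures}\label{sec:local}

From now on $X$ satisfies Assumption~\ref{as} and $P$ is a 1-sample of $|X|$. Put
\[
\delta=\rho+a=\frac{L-12}{6},\qquad \beta=\frac{\rho+9/4}{L}\le\frac18,\qquad \Lambda=(1-2\beta)L=14a+11.5.
\]
Let $T$ be thick, with barycentric coordinates $\mu_i$. Let $T^-$ consist of the points of $T$ at distance at least $\delta$ from $\partial T$, with $T^-=T$ for a point. Then $T^-=h(T)$ for a homothety $h$ about the incentre, of ratio $s\ge1-3\delta/L=\frac12+\frac6L$. This homothety moves each point of $T$ by at most $\delta/\sin15^\circ<3.87\delta$.

\begin{definition}[Core and slab]
Let $H(T)=T^-$ if $\dim T\le1$. For a triangle, let $H(T)$ be the hexagon $h(\{x\in T:\max_i\mu_i(x)\le1-4/L\})$. The \emph{core} and the \emph{slab} of $T$ are
\begin{align*}
C(T)&=\{x\in T:\min\nolimits_i\mu_i(x)\ge\beta\}\cup H(T),\\
N(T)&=\{z:\|z-\pi_Tz\|\le2,\ d(\pi_Tz,C(T))\le\rho\}.
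\end{align*}
\end{definition}

The core is path connected, as both parts are convex and contain the incentre. It is at distance at least $\rho+9/4$ from $\partial T$. We cut the tips off $T^-$ because, when $n\ge4$, Assumption~\ref{as} allows two triangles sharing only a vertex to make an arbitrarily small angle.

\begin{definition}[Candidate]
A thick simplex $T$ is a \emph{candidate} if $T\subset P^1$ and every sample within 1 of $N(T)$ is within 1 of $\aff T$.
\end{definition}

\begin{definition}[Covering]
A simplex $S$ \emph{covers} $T$ if $\dim S=\dim T$ and every $x\in C(T)$ has a \emph{lift}: a point $y\in S$ with $\pi_Ty=x$ and $\|y-x\|\le2$.
\end{definition}

\begin{proposition}\label{prop:true}
Every maximal cell $\sigma$ is a candidate.
\end{proposition}

\begin{proof}
It suffices to show that $d(z,\tau)>2$ for $z\in N(\sigma)$ and every other maximal cell $\tau$. Take $x\in C(\sigma)$ within $\rho$ of $z_0=\pi_\sigma z$. If $\min\mu_i(x)\ge\beta$, then $d(x,\tau)>\rho+\frac94$ by Lemma~\ref{lem:sep}, while $\|z-x\|\le\sqrt{\rho^2+4}<\rho+\frac14$. So assume that $x\in H(\sigma)$ and $\dim\sigma\ge1$.

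Suppose that $\sigma\cap\tau$ is a facet $e$ of $\sigma$. Then $z_0$ is at distance at least $\delta-\rho=a$ from $\aff e$. Seen from $\aff e$, the point $z$ makes an angle at most $\arctan(2/a)<\Psi_1/2$ with $\sigma$. By (A3) it makes an angle greater than $\Psi_1/2$ with $\tau$, so $d(z,\tau)>a\sin(\Psi_1/2)=2$.

By (A1), the only remaining case is that $\sigma$ is a triangle sharing one vertex with $\tau$. On the inscribed disc, $\mu_i\le1-\tan^215^\circ<1-4/L$. Now $z_0$ is a convex combination, with weights $s$ and $1-s$, of $h^{-1}(x)$ and a point of that disc. Hence $\max\mu_i(z_0)\le1-4/L$, and Lemma~\ref{lem:sep} gives $d(z_0,\tau)>4$.
\end{proof}

For the converse, the idea is that a cell cannot end above the core of a candidate. Either it leaves a hole there, or another cell leaves the slab.

\begin{proposition}\label{prop:cover}
Every candidate $T$ is covered by a maximal cell.
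\end{proposition}

\begin{proof}
Write $k=\dim T$ and $\pi=\pi_T$. We use the following observation throughout.
\begin{quote}
A path in $|X|$ which starts in $N(T)$ stays in $N(T)$ as long as its projection stays within $\rho$ of the core.
\end{quote}
Indeed, $P$ is finite, so points of $|X|$ close enough to a point $z\in N(T)$ are within 1 of a sample which is within 1 of $z$. They are therefore within 2 of $\aff T$. Note also that if $x\in T$ has $\min\mu_i(x)\ge t\ge\beta$, then the disc of radius $tL-\frac94$ about $x$ in $\aff T$ stays within $\rho$ of the core.

Choose a maximal cell $\sigma$ and a point $y_0\in\sigma$ within 2 of the barycentre of $T$. Put $r_1=\frac L6-\frac94\ge1.4\rho$.

\emph{Tilt.} The part of $\sigma$ within $2r_1$ of $y_0$ lies in the slab. Apply \eqref{eq:sector} at a vertex where $y_0$ has coordinate at least $\frac13$. It shows that this part has a chord of length $2r_1\sin\alpha$ in every direction parallel to $\sigma$. So the largest angle $\eta$ between such a direction and $\aff T$ satisfies
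\begin{equation}\label{eq:tilt}
\sin\eta\le\frac{4}{2r_1\sin\alpha}\le\frac m{2.8},\qquad\text{and hence }\cos\eta>0.98.
\end{equation}
In particular $\pi$ is injective on $\aff\sigma$, and $\dim\sigma\le k$. This settles the case $k=0$, so let $k\ge1$.

Suppose that a face $e$ of $\sigma$, of dimension less than $k$, has a point $y\in N(T)$ with $\pi y\in C(T)$. Let $n_*$ be a unit vector parallel to $T$ and orthogonal to $e$.

\emph{There is no hole at $e$.} We claim that some cell other than $e$ and $\sigma$ contains $e$, provided $e$ is $\sigma$ or a facet of $\sigma$. Suppose not. If $e$ is an edge, move $y$ along it by at most $\rho$ to a point $y'$ at distance at least $\rho$ from both ends. Otherwise let $y'=y$. By (A1) and (A3), the cells not containing $e$ are at distance at least $\rho\sin\Psi_1>6$ from $y'$.

Choose the sign of $n_*$ so that $\langle x-y',n_*\rangle\le0$ for $x\in\sigma$. The point $p=\pi y'+3n_*$ is within $\sqrt{\rho^2+9}<\rho+1$ of the core, so $p\in T\subset|X|^2$. But $d(p,\sigma)\ge3$ and $\|p-y'\|<4$, so $d(p,|X|)>2$. This proves the claim. Taking $e=\sigma$ and $y=y_0$ shows that $\dim\sigma=k$.

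\emph{The cells at $e$ are nearly flat.} Let $e$ be a facet of $\sigma$. By the claim it lies in at least two $k$-cells. Let $n_0,n_1,\dots$ be the unit vectors orthogonal to $e$ pointing into them, with $n_0$ pointing into $\sigma$. By (A3) and (A4), Lemma~\ref{lem:book} applies to these vectors.

Suppose that the disc of radius $r\le r_1$ about $\pi y$ in $\aff T$ stays within $\rho$ of the core. Let $y''$ be obtained by moving $y$ a distance $r\cos\alpha$ towards the farther end of $e$, or let $y''=y$ if $e$ is a vertex. By \eqref{eq:sector}, each point $y''+r\sin\alpha\,n_i$ lies in its cell. These points and $y''$ are within $r$ of $y$, so they lie in the slab. Thus the components of $w_i$ and $w_i-w_j$ normal to $T$ have length at most $4/(r\sin\alpha)$. A vector orthogonal to both $e$ and $n_*$ has normal component at least $\cos\eta$ times its length. Therefore
\begin{equation}\label{eq:w}
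\|w_i\|,\ \|w_i-w_j\|\le\frac{4}{r\sin\alpha\cos\eta},\qquad \|w_0\|\le\tan\eta.
\end{equation}

\emph{Lifting.} First let $K=\{x\in T:\min\mu_i(x)\ge\frac16\}$, which contains $\pi y_0$. If $\pi y\in K$ we may take $r=r_1$. By \eqref{eq:tilt}, the bounds in \eqref{eq:w} are then at most $0.73m$ and $0.37m$, contradicting Lemma~\ref{lem:book}. So no point of $\partial\sigma\cap N(T)$ projects into $K$. Lift a path in $K$ from $\pi y_0$ to $\aff\sigma$. It stays in the slab while it stays in $\sigma$, so it never reaches $\partial\sigma$. Hence all of $K$ lifts to $\sigma\cap N(T)$.

The lift of $K$ has chords of length $L/2$ in every direction, so in fact $\sin\eta\le8/L$. Now allow any $\pi y\in C(T)$ and take $r=\rho$. The bounds in \eqref{eq:w} are at most $m$ and $8.04/L$, again contradicting Lemma~\ref{lem:book}. The same lifting argument shows that $\sigma$ covers $T$.
\end{proof}

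Finally we compare two simplices. This step involves neither $X$ nor $P$.

\begin{proposition}\label{prop:pair}
Let $S$ and $T$ be thick simplices which cover each other, and let $\lambda_v$ be the barycentric coordinate of $S$ at its corner $v$.
\begin{enumerate}
\item[(a)] $T^-\subset S^{13}$ and $T\subset S^{\Lambda-4}$.
\item[(b)] There is a bijection $q\leftrightarrow v$ between the corners of $T$ and of $S$ with $\lambda_v(q)\ge\Lambda/L$.
\item[(c)] If $q\leftrightarrow v$ and $d(q,S)\le2$, then $\|q-v\|<\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
For points this is trivial. For segments, $T^-\subset S^2$ gives (a). Match $v$ with the end of $T$ maximising $\lambda_v$. Then $C(S)\subset\pi_ST$ gives (b), and also $\|q-v\|\le\delta+2$ in (c).

Let $S$ and $T$ be triangles. The lift of $\{x\in T:\min\mu_i(x)\ge\frac18\}$ has chords of length $5L/8$ in every direction. So a unit vector parallel to $S$ has component at most $32/(5L)<0.075$ normal to $T$. Comparing a point with its lift gives
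\begin{equation}\label{eq:near}
d(\pi_Sx,S)\le0.15\qquad\text{for }x\in C(T).
\end{equation}
Each corner of $T$ is an affine combination of core points with coefficients $\frac75,-\frac15,-\frac15$. Hence $T$ is within $3.6$ of $\aff S$.

(b) By \eqref{eq:near} and $C(S)\subset\pi_ST$, Lemma~\ref{lem:match} applies and matches the corners. Taking $\kappa=1$, the corner matched with $v$ maximises $\lambda_v$ on $T$. This maximum is at least $1-2\beta=\Lambda/L$.

(a) Let $q$ be a corner of $T$ with coordinate $\mu$, and put $c=h(q)$ and $t=9/L$. We must reach $c$ from the hexagon $H(T)$. Let $g$ be the signed distance in $\aff S$ from one side line of $S$, positive inside, composed with $\pi_S$. The hexagon $H(S)$ has a side on $g=\delta$. Its length is at least $(\frac12+\frac6L)(1-\frac8L)\ge\frac12$ times that of the parallel side of $S$. So its ends lift to two points of $T$ at which $g=\delta$, and between which some $\lambda_u$ differs by at least $\frac12$.

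By \eqref{eq:near}, $\lambda_u$ varies by at most $1.004$ on $H(T)$. It therefore varies by at most $1.004/(s(1-8/L))<9/(8s)$ on $T$, and by less than $\frac12$ on $\{x\in T:\mu(x)\ge1-4s/9\}$. So one of the two lifts, say $z$, has $1-\mu(z)>4s/9$. At $q+\frac ts(z-q)$ we then have $\frac4L\le1-\mu\le\frac15$. Its image $c+t(z-q)$ under $h$ thus lies in $H(T)$. Using \eqref{eq:near} and $g(z)=\delta$, we get
\[
g\bigl(c+t(z^*-q)\bigr)\ge-0.15\qquad\text{for every }z^*\in S^-.
\]
This holds for all three sides, so $c+t(z^*-q)$ projects to within $0.15/\sin15^\circ<0.6$ of $S$. Let $E=d(\pi_Sc,S)$. We can choose $z^*$ within $E+2\cdot3.87\delta$ of $\pi_Sq$. Then $E\le0.6+t(E+7.74\delta)$, which gives $E<12.3$. Thus $d(c,S)<\sqrt{12.3^2+3.6^2}<13$. Now (a) follows from convexity and $13+3.87\delta\le\Lambda-4$.

(c) Let $2\omega$ be the angle of $S$ at $v$, let $u,u'$ be the other corners, and put
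\[
f=\|u-v\|\lambda_u+\|u'-v\|\lambda_{u'}.
\]
Then $f\cos\omega$ is the coordinate along the bisector at $v$, and $f(x)\ge\|x-v\|$ for $x\in S$. At the corner of $S^-$ corresponding to $v$ we have $f=2\delta/\sin2\omega$. That corner is within 13 of $T$, by (a) with the roles exchanged. By Lemma~\ref{lem:match}, $q$ minimises $f$ on $T$. Evaluating $f$ at a point of $S$ within 2 of $q$ gives
\[
\|q-v\|\le2+\frac{2\delta}{\sin2\omega}+\frac{15}{\cos\omega}.
\]
The right side is convex in $\omega\in[15^\circ,60^\circ]$. At $15^\circ$, $20^\circ$ and $60^\circ$ it is less than $12a+22$, $10a+22$ and $7a+35$ respectively. The last two are less than $\Lambda$, and so is the first if $a\ge5.5$. If $a<5.5$, then $\omega\ge\Psi_1/2>20^\circ$.
\end{proof}

\section{2-Complex Algorithm and Correctness}\label{sec:alg}

The algorithm places one marker on each maximal cell, and then chooses a simplex for each marker.

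\begin{definition}[Models and good points]
For $b\in\mathbb R^n$, consider the candidates $T$ with $d(b,C(T))\le2$. A \emph{model at $b$} is one of these which covers all of them.

Given a finite set $M$ of \emph{markers}, let $J(q)$ be the set of $b\in M$ such that $q$ is a corner of some model at $b$. The point $q$ is \emph{good} if $J(q)$ contains every $b\in M$ which has a model within distance 2 of $q$.
\end{definition}

\begin{algo}\label{alg}
The input is $P$ and $R$, after rescaling to $\varepsilon=1$. Start with $M=\emptyset$.
\begin{enumerate}
\item Call a candidate \emph{available} if its barycentre is at distance greater than 2 from $S^-$, for every model $S$ at a point of $M$. While there is one, choose an available candidate whose volume is at least $\frac{24}{25}$ of that of every available candidate of the same dimension, and add its barycentre to $M$.
\item For each $b\in M$, among the models at $b$ whose corners are all good, choose one, $T_b$, maximising the sum of $|J(q)|$ over its corners $q$.
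\item Label each corner $q$ of $T_b$ by a pair $(J(q),i)$, where the corners of $T_b$ with the same set $J(q)$ are numbered $i=1,2,\dots$. Return the incidence graph of the complex whose maximal cells are the label sets of the $T_b$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:markers}
Step 1 terminates with $M$ in bijection with the maximal cells. Each maximal cell $\sigma$ is a model at its marker. In particular, $\sigma$ and any model there cover each other.
\end{lemma}

\begin{proof}
Say that $b$ \emph{marks} $\sigma$ if it is within 2 of a point $b'\in\sigma$ whose coordinates in $\sigma$ are all at least $\frac18$. In that case $\sigma$ is a model at $b$. Indeed, $\sigma$ is a candidate and $b'\in C(\sigma)$. Moreover, a candidate with core within 2 of $b$ is covered by a maximal cell within $6<L/8$ of $b'$, and this cell is $\sigma$ by Lemma~\ref{lem:sep}.

Suppose that the markers chosen so far mark distinct cells. The barycentre of an unmarked maximal cell is more than $L/3\ge30$ from every marked cell. So every unmarked maximal cell is available, by Proposition~\ref{prop:pair}(a). It remains to show that the next marker marks a new cell.

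Let $T$ be the chosen candidate, let $b$ be its barycentre, and let the maximal cell $\sigma$ cover $T$. Let $\Delta\subset\sigma$ be the lift of $\{x\in T:\min\mu_i(x)\ge\frac18\}$. Its barycentre $b'$ is the lift of $b$. Since $\Delta$ contains the disc of radius $5L/24>\delta$ about $b'$ in $\aff\sigma$, we have $b'\in\sigma^-$. As $T$ is available, $\sigma$ is unmarked, and hence available. So the volume of $\Delta$ is at least $(\frac58)^2\cdot\frac{24}{25}=\frac38$ of that of $\sigma$.

This volume ratio is at most the maximum on $\Delta$ of any barycentric coordinate of $\sigma$. For triangles, this is because a triangle in a rectangle $[0,x]\times[0,1]$ has area at most $x/2$. So each coordinate of $b'$ is at least $\frac13\cdot\frac38=\frac18$, and $b$ marks $\sigma$.
\end{proof}

We now identify markers with maximal cells.

\begin{lemma}\label{lem:stars}
Every vertex $v$ is good, with $J(v)=\st(v)$. If a good corner $q$ of a model of $\sigma$ is matched with the vertex $v$ of $\sigma$, then $J(q)\subset\st(v)$.
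\end{lemma}

\begin{proof}
We use the three parts of Proposition~\ref{prop:pair}. If a model of $\tau$ is within 2 of $v$, then $d(v,\tau)<L$ by (a). So $v$ is a corner of $\tau$, which is itself a model. This gives the first statement.

For the second, choose a maximal cell $\sigma'$ and a point $x\in\sigma'$ within 2 of $q$. Since $q$ is good, it is a corner of a model of $\sigma'$. Let $w$ be the vertex of $\sigma'$ matched with it. By (b), $Lx_w\ge\Lambda-2$. By (a), every $\tau\in J(q)$ is within $\Lambda-2$ of $x$, and so contains $w$ by Lemma~\ref{lem:sep}. Thus $J(q)\subset\st(w)$, and in particular $w\in\sigma$.

If $w\ne v$, the coordinate of $\sigma$ at $v$ is 0 at $w$ and at least $\Lambda/L$ at $q$. Then $\|q-w\|\ge\Lambda$, contradicting (c) for $\sigma'$. Hence $w=v$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $R\ge14\varepsilon>0$, and let $P$ be an $\varepsilon$-sample of a linearly embedded 2-complex $|X|\subset\mathbb R^n$ satisfying Assumption 1 of \cite{B}, or only Assumption~\ref{as} above. From $P$, $\varepsilon$ and $R$, Algorithm~\ref{alg} returns the incidence graph of $X$, up to isomorphism.
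\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:markers} and \ref{lem:stars}, each maximal cell $\sigma$ is a model with good corners, for which the sum in Step 2 is $\sum_{v\in\sigma}|\st(v)|$. Any model with good corners has $J(q)\subset\st(v)$ for each matched pair $q\leftrightarrow v$. So the chosen model has $J(q)=\st(v)$ for each matched pair.

For each set $J$ of maximal cells, number the vertices with $\st(v)=J$ as $(J,1),(J,2),\dots$. A maximal cell contains all of these if it belongs to $J$, and none otherwise. So Step 3 lists exactly the vertex set of each maximal cell.
\end{proof}

\begin{remark}
Every condition in Algorithm~\ref{alg} is first-order over the reals, since a simplex is given by at most $3n$ coordinates. For a fixed number of variables, cylindrical algebraic decomposition eliminates quantifiers, and finds a point in each sign class of a family of polynomials, in a number of operations polynomial in the number and degrees of the polynomials \cite[Chapter 11]{BPR}. There are at most $|P|$ markers, and we eliminate quantifiers for one marker at a time. So for fixed $n$ the algorithm takes polynomially many arithmetic operations, comparisons and root extractions of bounded degree.
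\end{remark}

\section{Future directions}

Lemma~\ref{lem:sep} and the labelling in Step 3 do not depend on the dimension of $X$. To treat higher-dimensional complexes, one would need angle conditions under which the propositions of Section~\ref{sec:local} persist. For practical use, it would help to restrict to candidates whose corners are samples. This increases the error in each comparison, and we do not know whether the present constants allow it.

\appendix
\section{Proofs of Geometric Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $y$ be the point of $\tau$ nearest to $x$. As in the usual proof of Radon's theorem, separate the positive and negative terms of $x-y=\sum_v(x_v-y_v)v$. This gives $x-y=t(x'-y')$, where $x'$ and $y'$ lie in disjoint cells and
\[
t=\sum_v\max(x_v-y_v,0)\ge\sum_{v\notin\tau}x_v>0.
\]
Now apply (A1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:num}]
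Let $a_0=2/\sin15^\circ=7.727\ldots$, so that $\alpha=\Psi_1$ for $a\le a_0$ and $\alpha=30^\circ$ for $a\ge a_0$. We use $\sin\Psi_1=\frac4a\sqrt{1-4/a^2}$ and $(1-64/L^2)^{-1/2}<1.004$. Since $m\le8.032/\rho$ and $L\le10\rho$, we have $1.1m\le\gamma$.

For $4\le a\le a_0$, put $x=1/a$. Then
\[
m\le\frac{1.004}{(2+x)\sqrt{1-4x^2}},\qquad \frac{8.04}L\le0.396x.
\]
The first bound is convex in $x$. It is less than $0.5153$ at $a=4$ and less than $0.4882$ at $a=a_0$. Hence $m<0.52$ and $\gamma\le\bar\gamma:=0.46+0.62/a$. For $a\ge a_0$ we have $m<0.49$, and we put $\bar\gamma:=8.032/\rho+8.04/L$. In both ranges $\gamma\le\bar\gamma\le0.615$.

For $a\le6$ we have $\sin\Psi_1>0.6>m$. For $a\ge6$ we have
\[
(\sin\Psi_1/m)^2\ge(1+1/a)(1-4.2/a^2)>1.
\]

Finally, let $\varphi=\pi-\Psi_2\in(0,\pi/2)$. The definition of $\Psi_2$ gives
\[
(R+3)\cos\varphi-6\sin\varphi=\Bigl(R-5-\frac4{R+1}\Bigr)\sqrt{1+\frac{11}{(R+3)^2+25}}\le R-5+\frac{1.5}{R+1}.
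\]
So the increasing function $F(\theta)=(R+3)(1-\cos\theta)+6\sin\theta$ on $[0,\pi/2]$ has $F(\varphi)\ge7.9$. On the other hand, $\bar\gamma\le0.615$ gives
\[
F(\arcsin\gamma)\le0.56(3a+5)\bar\gamma^2+6\bar\gamma.
\]
On $[4,a_0]$ the right side is convex in $a$, with end values below $7.3$ and $7.86$. On $[a_0,\infty)$ it is decreasing and starts below $7.86$. Hence $\arcsin\gamma<\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:book}]
Suppose that all the inequalities hold. Since $m<\sin\Psi_1$, each $|\langle n_i,n_*\rangle|$ exceeds $\cos\Psi_1$. If two of these inner products had the same sign, then
\[
\|n_i-n_j\|^2<\sin^2\Psi_1+(1-\cos\Psi_1)^2=2-2\cos\Psi_1,
\]
and the angle would be less than $\Psi_1$. So there are exactly two vectors, with opposite signs. Their angle is at least $\pi-\arcsin\|w_0\|-\arcsin\|w_1\|\ge\pi-\arcsin\gamma>\Psi_2$, a contradiction.
\end{proof}

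\begin{proof}[Proof of Lemma~\ref{lem:match}]
Put $c_i=\frac34q_i+\frac18(q_j+q_l)$. Hypothesis 1 applies to these points, and
\begin{equation}\label{eq:inv}
q_i=\tfrac75c_i-\tfrac15(c_j+c_l).
\end{equation}
If $q_i$ maximises one of the three functions, that function is at least $\frac34$ at $q_i$, and hence greater than $0.53$ at $c_i$. Two of them cannot both be this large at $c_i$. So we can number the corners so that $q_i$ is the unique maximiser of $\lambda_i$. This is the case $\kappa=1$.

If the lemma fails, take the first $\kappa\in(1,2]$ at which one of the six functions, say $f=\lambda_1+\kappa\lambda_2$, is minimised at a second corner $q_j$ besides $q_0$. At this $\kappa$ all six are still minimised at the stated corners. By hypothesis 2 their minima are at most $(1+\kappa)/8\le\kappa/4$. If $q_l$ is the third corner, then $f(c_l)\le1.004\kappa$, and
\[
f(c_0)=f(c_j)=\tfrac56f(q_0)+\tfrac16f(c_l)<0.376\kappa.
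\]
So $\lambda_2<0.38$ at $c_0$ and at $c_j$, which forces $j=1$. Now \eqref{eq:inv} gives
\[
\lambda_2(q_1)\ge-\tfrac75(0.002)-\tfrac15(0.38+1.002)>-0.28.
\]
At $q_1$, both $\lambda_1+\kappa\lambda_2$ and $\lambda_2+\kappa\lambda_0$ are at most $(1+\kappa)/8$. Divide the second inequality by $\kappa$ and add. With $u=\kappa+1/\kappa\le\frac52$, this gives
\[
0.58<1+(u-1)\lambda_2(q_1)\le\frac{2+u}8\le0.5625,
\]
a contradiction.
\end{proof}

\end{document}
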